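# Curved decision boundaries obstruct $(L_0,L_1)$-smoothness near low-loss parameters of tanh networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(L_0,L_1)$-smoothness condition is known to fail at specially chosen parameters of deep networks. We ask whether training can avoid the places where it fails. Fix a tanh, logistic or softplus feedforward network of any depth and width, with $L2$ or cross-entropy loss. Suppose the inputs are bounded and two classes meet along a curved surface, near which the labels are noiseless and the input density is bounded below. We prove that every parameter with small population loss $\varepsilon$ is within $O(\varepsilon)$ of a point with gradient norm at most $1$ and Hessian norm at least $c/\varepsilon$. The constants depend on the architecture and the distribution, but not on the size of the weights, and the exponent is optimal. We also prove a version for finite samples. Finally, for noiseless labels and uniform inputs on a cube, some tanh network is $(L_0,L_1)$-smooth on a fixed-radius neighborhood of a sequence with loss tending to zero if and only if the classes are polyhedral.

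## 1. Introduction

A convergence proof for a gradient method needs some control of the Hessian. For deep learning, a widely used hypothesis is the $(L_0,L_1)$-smoothness condition of Zhang-He-Sra-Jadbabaie [19], which bounds the Hessian norm by an affine function of the gradient norm.

Cooper [4] showed that a broad class of deep feedforward networks violates this condition, along a ray on which all hidden weights vanish. However, convergence proofs use the condition only near the iterates, and the evidence in [19] was collected along training runs. Cooper therefore asked whether the condition holds on suitable regions of the loss landscape. The regions of most interest are those through which an optimizer can drive the loss to zero. In this paper we show that their existence is decided by the shape of the classes.

The idea is as follows. To reach loss $\varepsilon$, a network must place its decision boundary within about $\varepsilon$ of the true one. If a unit change of parameters moves the boundary by a unit distance, the loss has curvature of order $1/\varepsilon$. A network can defeat this argument by using large weights: the boundary $tx_1+b=0$ barely depends on $b$ when $t$ is large. We prove that tanh networks can do this only for flat boundaries, at every depth and for weights of every size.

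In the statements below the architecture is fixed, skip connections are allowed, and $L$ is the population $L2$ or cross-entropy loss. Assumption 2 says that two classes meet, without label noise, along a curved surface on which the input density is bounded below. The constants $c,C>0$ depend on the architecture and the distribution.

Our **first contribution** is a lower bound on sharpness near every parameter of low loss.

**Theorem** *[Theorems 11 and 12] Let the activation be tanh, logistic or softplus, and let Assumption 2 hold. If $0<\varepsilon\le c$ and $L(\rho)\le\varepsilon$, there is a point $\rho'$ with*
$$\|\rho'-\rho\|\le C\varepsilon,\qquad L(\rho')\le 9\varepsilon,\qquad \|\nabla L(\rho')\|\le1,\qquad \|\mathbf HL(\rho')\|\ge c/\varepsilon .$$
*The Gauss-Newton matrix has norm at least $c/\varepsilon$ at $\rho$ itself.*

So whatever the optimizer and initialization, no constants $L_0,L_1$ are valid on a fixed-radius neighborhood of a run with $L\to0$.

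Our **second contribution** concerns the training loss $L_n$ on $n$ independent samples.

**Theorem** *[Theorem 13] Under the same hypotheses, the following holds for large $n$ with probability at least $1-1/n$. If $L_n(\rho)\le(\log n)/n$ and $L_n$ is $(L_0,L_1)$-smooth within distance $C(\log n)/n$ of $\rho$, then $L_0+L_1\ge cn/\log n$.*

Our **third contribution** is to show that, for tanh networks, curvature is the only obstruction.

**Theorem** *[Theorem 14] Let the input density be bounded above and below on $[0,1]^d$, $d\geq 2$, and let the label be a measurable function of the input. Some tanh network is $(L_0,L_1)$-smooth on a fixed-radius neighborhood of a sequence with $L\to0$ if and only if each class is, up to a null set, a finite union of polyhedra. In that case two hidden layers and $L_1=0$ suffice.*

The first two results extend to GELU and SiLU, with factors polylogarithmic in $\|\rho\|$. Proposition 15 shows that the order $1/\varepsilon$ is attained. Proposition 16 shows that the first result is false for arctan, so the tails of the activation matter.

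Section 2 reviews earlier work and Section 3 outlines the argument. Appendix A fixes notation, Appendix B proves the key estimate on derivatives, and Appendices C and D prove the theorems.

## 2. Related work

**Definition 1 (see [19])** *A $C^2$ function $L$ is $(L_0,L_1)$-smooth on a set $S$, where $L_0,L_1\geq 0$, if*
$$\|\mathbf HL(\rho)\|\le L_0+L_1\|\nabla L(\rho)\|\qquad\text{for all }\rho\in S.$$
*We use the operator norm for matrices and the Euclidean norm for vectors.*

**Remark 2** Li-Qian-Tian-Rakhlin-Jadbabaie [8] allow a general increasing function of $\|\nabla L\|$ on the right. Alimisis-Islamov-Lucchi [1] use an affine function of $L$, with the early phase of training in mind. Our lower bound obstructs every condition $\|\mathbf HL\|\le\psi(L,\|\nabla L\|)$ with $\psi$ locally bounded on $[0,\infty)^2$.

Patel-Zhang-Tian [16] found two networks violating Definition 1 on the whole parameter space. Cooper [4] treated general networks with at least two hidden layers. Further counterexamples, with weight decay or balanced weights, appear in [1]. Flynn-Kagawa-Yousefian-Park-Luo-Kim [6] gave a tanh example violating all the conditions of [8]. These works exhibit particular bad parameters, and do not say whether training must approach them. On the positive side, [6] and Mu-Klabjan [14] obtain convergence guarantees from smoothness bounds that grow with $\|\rho\|$.

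Cohen-Kaur-Li-Kolter-Talwalkar [3] documented the growth of the Hessian during training, and Lowell [9] observed a singularity forming in the loss as the data set grows. Martinelli-van Meegen-Şimşek-Gerstner-Brea [13] found channels to infinity along which sharpness diverges. Nacson-Mulayoff-Ongie-Michaeli-Soudry [15] showed that stability limits which functions a shallow ReLU network can approximate.

Closest to our approach are Ma-Ying [10] and MacDonald-Valmadre-Lucey [11], who relate sharpness to derivatives with respect to the input. The comparison in [10] loses a factor of the norm of the first-layer weights. In [11] the relation is an ansatz, and the first layer is identified as an obstacle to proving it. Our Proposition 4 gives such a comparison on curved level sets, with no dependence on the weights for tanh, logistic and softplus.

We use o-minimal geometry, which Kranz-Gallon-Dereich-Jentzen [7] applied to diverging gradient flows. Lemma 5 adapts the asymptotic calculus of Rosenlicht [17].

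### 2.1. Assumptions

Throughout, the input $X\in\mathbb R^d$ is bounded, $d\ge2$, and the label $Y$ lies in $\{1,\dots,q\}$.

**Assumption 1** *The activation $\sigma$ is $C^2$, satisfies $\sigma''(u)=O(e^{-\beta|u|})$ for some rational $\beta>0$, and the structure $(\mathbb R,+,\cdot,<,\exp,\sigma)$ is o-minimal.*

By Wilkie's theorem [18], this covers tanh, logistic, softplus, SiLU and GELU. We put
$$\Lambda(\rho)=\begin{cases}1&\text{for tanh, logistic and softplus,}\\ \log^2(e+\|\rho\|)&\text{otherwise.}\end{cases}$$

**Assumption 2** *There are Euclidean coordinates $x=(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, a cube $Q=[-a,a]^d$, and a $C^2$ function $\gamma(s,z)$ with $\gamma(0)=0$ and $\partial_s^2\gamma(0)\ne0$, with the following properties. On $Q$, the law of $X$ is at least $\mu_0>0$ times Lebesgue measure. Almost surely on $Q$, we have $Y=1$ if $y>\gamma(s,z)$ and $Y=2$ if $y<\gamma(s,z)$.*

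Any $C^2$ hypersurface is such a graph near a point where its second fundamental form is nonzero.

## 3. Roadmap

Let $g$ be a difference of two outputs. Changing a hidden bias $b_\nu$ moves a level set of $g$ in the $y$ direction at speed $|\partial_{b_\nu}g|/|\partial_yg|$. The main task is to show that, at most points of a curved level set, some bias moves it at a speed bounded below.

Differentiating $g(s,y(s))=0$ twice expresses the curvature through these speeds. The coefficients involve the rates at which the neurons vary along the curve, and those rates can be arbitrarily large. In Appendix B we replace the second derivative by a linear operator $D$ built for the network at hand. It detects curvature, but it obeys the chain rule on exponential tails up to a bounded relative error. This removes the dependence on the weights.

In Appendix C we deduce that a random perturbation of the biases of size $r$ causes loss at least $cr$. A nonnegative function that equals $\varepsilon$ at one point and $10\varepsilon$ at distance $O(\varepsilon)$ has curvature of order at least $1/\varepsilon$ nearby, which gives the lower bounds.

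In Appendix D we show that classes learnable by a fixed architecture have piecewise $C^2$ boundaries. The lower bound then forces those boundaries to be flat, and an explicit construction gives the converse.

## 4. Conclusion

For the networks and distributions studied here, the failure of $(L_0,L_1)$-smoothness cannot be repaired by restricting to a fixed-radius neighborhood of a successful training run. A condition meant to hold there must allow the Hessian to grow as the loss falls. For tanh, logistic and softplus it must allow growth of order $1/L$.

Our results have three limitations. The constants are not explicit, so we say nothing about widths growing with $n$ or $1/\varepsilon$. The bound on the full Hessian holds near the given parameter, and only the Gauss-Newton bound holds at it. Finally, we do not treat ReLU, normalization layers, attention, or substantial label noise.

## 5. Broader Impacts

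This work is mathematical. It may help practitioners judge when convergence guarantees, and the step sizes they prescribe, apply to their models.

## Appendix A. Background and notation

### A.1. Networks and losses

A *network* has parameters $\rho=(\omega,b)\in\mathbb R^p$, where $b=(b_1,\dots,b_N)$ lists the biases of its $N$ hidden neurons. It computes
$$u_\nu=b_\nu+A_\nu(x,h_1,\dots,h_{\nu-1}),\qquad h_\nu=\sigma(u_\nu),\qquad f_\rho(x)=A(x,h_1,\dots,h_N)\in\mathbb R^q .$$
Here $A_\nu$ and $A$ are affine maps whose coefficients are fixed polynomials in $\omega$. This includes fully connected networks, skip connections and residual blocks. The class is preserved by affine changes of the input coordinates. We write $f_j$ for the $j$th output.

**Definition 3** *The $L2$ loss of an example is $\sum_j(f_j-\mathbf 1_{j=Y})^2$. Its cross-entropy loss is $-\log p_Y$, where $p_j=e^{f_j}/\sum_ie^{f_i}$. For either loss $\ell$, we write $L$ for its expectation and $L_n$ for its average over $n$ independent samples. The Gauss-Newton matrix is $\mathbf G(\rho)=\mathbb E[(\partial_\rho f)^T(\nabla_f^2\ell)(\partial_\rho f)]$.*

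Define the margin error
$$\operatorname{err}(\rho)=\mathbb P\Big(f_Y-\max_{j\ne Y}f_j\le\tfrac12\Big),$$
and let $\operatorname{err}_n$ be its empirical version. Both losses are at least $1/8$ on this event, so
$$\operatorname{err}\le8L,\qquad \operatorname{err}_n\le8L_n.\tag{1}$$

### A.2. O-minimality

We work in the structure of Assumption 1, with symbols added for the finitely many real constants in the architecture. O-minimality means that every definable subset of $\mathbb R$ is a finite union of points and intervals. *Definable* allows real parameters in the defining formula, and *0-definable* allows none. Only countably many real numbers are 0-definable. We use the following facts.

- **(O1) Cell decomposition [5].** For each $k$, Euclidean space has a finite partition into $C^k$ cells that is compatible with finitely many given definable sets and on whose cells given definable functions are $C^k$. The cells are 0-definable if the data are, and their number is bounded in a definable family. Definable functions of one variable are piecewise monotone. In particular, in a definable family of planar sets with discrete vertical fibers, each set is a union of boundedly many points and graphs of monotone $C^2$ functions on intervals.
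- **(O2) Definable choice [5].** A 0-definable family of nonempty sets has a 0-definable selection.
- **(O3) [5, Chapter 5].** A definable family of sets has finite VC dimension.
- **(O4) Marker-Steinhorn [12].** Let $S_k\subset\mathbb R^d$ be a sequence from one definable family and $\mathcal U$ an ultrafilter on $\mathbb N$. Then $\{x:\{k:x\in S_k\}\in\mathcal U\}$ is definable.

## Appendix B. Derivatives along a curved level set

In this appendix Assumption 1 holds and $g(s,y;\rho)$ is a network with two inputs and one output. Call $(s,y)$ a *$C$-rigid point* if at that point
$$g=0,\qquad|\partial_yg|\ge1,\qquad|\partial_yg|>C\Lambda(\rho)\|\nabla_bg\|.$$
Near such a point the zero set of $g$ is the graph of a $C^2$ function $y(s)$.

**Proposition 4** *For all $a,\kappa,\eta>0$ there is a $C$ such that, for every $\rho$, the $C$-rigid points in $[-a,a]^2$ with $|y''|\ge\kappa$ project to a subset of the $s$-axis of measure less than $\eta$.*

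We first develop a calculus for one-parameter families of functions.

### B.1. A field of germs

Fix a real number $s_0$ that is not 0-definable. A *box* is a set $(t_0,\infty)\times(s_0-\delta,s_0+\delta)$ in the $(t,s)$-plane.

Every 0-definable planar set either contains a box or is disjoint from one. To see this, take a compatible 0-definable cell decomposition. For large $t$, its cells are separated by the graphs of finitely many 0-definable functions of $t$. Their limits as $t\to\infty$ are infinite or 0-definable, and so differ from $s_0$. Hence some box lies in a single cell.

Let $\mathcal F$ be the set of 0-definable functions $\varphi(t,s)$, where two functions are identified if they agree on a box. Each has constant sign on a box, so $\mathcal F$ is an ordered field. By (O1) it is closed under $\varphi\mapsto\varphi'=\partial_s\varphi$. The kernel of this derivation is the subfield $\mathcal K$ of functions of $t$ alone.

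Write $\varphi\preceq\psi$ if $|\varphi|\le m|\psi|$ for some integer $m$, and $\varphi\prec\psi$ if $m|\varphi|<|\psi|$ for every integer $m$. For $\psi\ne0$, exactly one of $\varphi\prec\psi$ and $\psi\preceq\varphi$ holds.

**Lemma 5**

*(a) If $\varphi\preceq1$ then $\varphi'\preceq1$. If $\varphi\prec1$ then $\varphi'\prec1$.*

*(b) For every $\varphi\in\mathcal F$ there is $c\in\mathcal K$ with $\varphi-c\preceq\varphi'$.*

*(c) If $0\ne\psi\preceq\psi'$ and $\varphi\prec\psi$, then $\varphi'\prec\psi'$.*

**Proof** (a) If $\varphi\preceq1$, then on some box the functions $\varphi(t,\cdot)$ are uniformly bounded and are convex or concave. So $|\varphi'(t,s_0)|\le m$ for some $m$ and all large $t$. The set $\{|\varphi'|\le m\}$ meets every box, hence contains one. If $\varphi\prec1$, write $\varphi=\pm\theta^2$ with $\theta\prec1$. Then $\varphi'=\pm2\theta\theta'\prec1$.

(b) On some box, $|\varphi'(t,\cdot)|$ is monotone, in the same direction for all $t$. Choose a rational $s_1$ in its interval, on the side of $s_0$ where $|\varphi'|$ is smaller. The mean value theorem shows that $c=\varphi(t,s_1)$ works.

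(c) Write $\varphi=\theta\psi$ with $\theta\prec1$. By (a), $\varphi'=\theta'\psi+\theta\psi'\prec\psi'$. ■

Given a basis $(e_i)$ of a $\mathcal K$-subspace of $\mathcal F$ and an element $\varphi=\sum c_ie_i$, we call $[\varphi]_i=c_ie_i$ the $i$th *component* of $\varphi$. The next lemma gives a basis in which components do not cancel.

**Lemma 6** *Every finite-dimensional $\mathcal K$-subspace $V\subset\mathcal F$ containing $1$ has a basis $e_0=1,e_1,\dots,e_n$ such that $e_i\preceq e_i'$ for $i\ge1$, and*
$$[\varphi]_i\preceq\varphi,\qquad([\varphi]_i)'\preceq\varphi'\qquad\text{for all }\varphi\in V\text{ and all }i.\tag{2}$$

**Proof** We use induction on the dimension, the case $V=\mathcal K$ being trivial. The space $V'=\{\varphi':\varphi\in V\}$ has dimension one less than $V$. Divide it by one of its nonzero elements, apply the inductive hypothesis, and multiply back. This gives a basis of $V'$ for which the first relation in (2) holds.

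By Lemma 5(b), we can write this basis as $e_1',\dots,e_n'$ with $e_i\in V$ and $e_i\preceq e_i'$. Then $1,e_1,\dots,e_n$ is a basis of $V$ satisfying the second relation in (2). If $\varphi\prec[\varphi]_i$ for some $i\ge1$, Lemma 5(c) gives $\varphi'\prec([\varphi]_i)'$, a contradiction. So $[\varphi]_i\preceq\varphi$ for $i\ge1$, and the case $i=0$ follows by subtraction. ■

### B.2. The operator $D$

**Lemma 7** *Let $V\subset\mathcal F$ be a finite-dimensional $\mathcal K$-subspace containing $1$, $s$, and an element $y$ with $y\preceq1\preceq y''$. Let $\mathcal E\subset V$ be finite. There is a $\mathcal K$-linear map $D:V\to\mathcal F$ such that:*

*(a) $D\varphi\preceq\varphi'$ for all $\varphi\in V$. In particular, $D1=0$.*

*(b) If $E\in\mathcal E$, $\tau\in V$ and $\tau\preceq e^E$, then $D\tau-\tau\,DE\preceq e^E$.*

*(c) $1\preceq Dy-y'Ds$.*

**Proof** We may assume $0\in\mathcal E$. Take the basis of Lemma 6 and put $\xi_i=e_i'/e_i$, so that $([\varphi]_i)'=\xi_i[\varphi]_i$. Order the basis so that $|\xi_i|$ is nondecreasing. Then $\xi_0=0$, and $1\preceq\xi_i$ for $i\ge1$. Call $i$ *slow* if $\xi_i\preceq1$ and *fast* otherwise.

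For each $i$, let $E_i\in\mathcal E$ minimize $|E'-\xi_i|$. The triangle inequality gives
$$|E_i'|\le2|\xi_i|,\qquad|E_i'-E'|\le2|\xi_i-E'|\quad\text{for all }E\in\mathcal E.\tag{3}$$

Since $\sum_i([s]_i)'=1$, some index $i_0\ge1$ has $1\preceq([s]_{i_0})'$. Lemma 5(a) gives $1\preceq[s]_{i_0}$, while (2) gives $([s]_{i_0})'\preceq1$. So $i_0$ is slow. Define, recursively in $i$,
$$\chi_i=\begin{cases}1&i=i_0,\\0&i\text{ slow},\ i\ne i_0,\\\sum_{j<i}\chi_j[E_i]_j&i\text{ fast},\end{cases}\qquad\text{and put}\qquad D\varphi=\sum_i\chi_i[\varphi]_i .$$

*Proof of (a).* We show by induction that $\chi_i\preceq\xi_i$. This is clear for slow $i$. For fast $i$ and $j<i$, (2) and (3) give
$$\chi_j[E_i]_j\preceq([E_i]_j)'\preceq E_i'\preceq\xi_i .$$
Consequently $\chi_i[\varphi]_i\preceq([\varphi]_i)'\preceq\varphi'$ for all $\varphi$ and $i$, which proves (a).

*Proof of (b).* We first claim that $\chi_i-DE_i\preceq1$ for every $i$. If $i$ is slow, both terms are $\preceq\xi_i\preceq1$. If $i$ is fast, then
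$$DE_i-\chi_i=\sum_{j\ge i}\chi_j[E_i]_j .$$
For $j\ge i$ we have $\xi_j[E_i]_j\preceq E_i'\preceq\xi_i\preceq\xi_j$, so $[E_i]_j\preceq1$. Lemma 5(a) then gives $\chi_j[E_i]_j\preceq([E_i]_j)'\preceq1$, proving the claim.

The claim, (a) and (3) give
$$\chi_i-DE\preceq1+|\xi_i-E'|\qquad\text{for all }E\in\mathcal E.\tag{4}$$
Now let $\tau\preceq e^E$. By (2), $\theta_i=e^{-E}[\tau]_i\preceq1$. Hence also $\theta_i'=\theta_i(\xi_i-E')\preceq1$. Using (4),
$$e^{-E}(D\tau-\tau DE)=\sum_i\theta_i(\chi_i-DE)\preceq1 .$$

*Proof of (c).* Let $\varphi$ be $s$ or $y$, so that $\varphi'\preceq1$. For fast $i$, the relation $\xi_i[\varphi]_i\preceq1$ forces $[\varphi]_i\prec1$. Therefore $\chi_i[\varphi]_i\preceq([\varphi]_i)'\prec1$. It follows that $Dy-y'Ds$ differs by a term $\prec1$ from
$$[y]_{i_0}-y'[s]_{i_0}=(c-y')[s]_{i_0},\qquad\text{where }c\in\mathcal K .$$
If $c-y'\prec1$, Lemma 5(a) would give $y''\prec1$. So $1\preceq c-y'$. Since also $1\preceq[s]_{i_0}$, (c) follows. ■

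### B.3. Proof of Proposition 4

We may take $a$ and $\kappa$ rational. Suppose the proposition is false. By (O1), for every $C$ there is a $\rho$ for which the projection contains an interval of length independent of $C$. The set of rigid points shrinks as $C$ grows, so by the pigeonhole principle a single open interval $J$ with rational endpoints serves for all $C$.

By (O2) there are 0-definable functions $\rho(t)$ and $y(t,s)$ such that, for $t\ge1$ and $s\in J$, the point $(s,y(t,s))\in[-a,a]^2$ is $t$-rigid for $\rho(t)$ and satisfies the curvature bound. Choose $s_0\in J$ not 0-definable, and form $\mathcal F$.

We evaluate all quantities at the input $(s,y(t,s))$ and the parameter $\rho(t)$, and regard them as elements of $\mathcal F$. The parameters lie in $\mathcal K$. We have $y\preceq1\preceq y''$ and
$$g=0,\qquad1\preceq\partial_yg,\qquad\Lambda\|\nabla_bg\|\prec\partial_yg .\tag{5}$$
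Let $V$ be the $\mathcal K$-span of $1,s,y,h_1,\dots,h_N$. It contains every $u_\nu$. Let $\lambda_\nu$ be the derivative of the output with respect to a constant added to $h_\nu$, so that $\partial_{b_\nu}g=\lambda_\nu\sigma'(u_\nu)$.

Consider any $\mathcal K$-linear map $D:V\to\mathcal F$ with $D1=0$, and put
$$r_\nu=Dh_\nu-\sigma'(u_\nu)Du_\nu .$$
By linearity, $Du_\nu$, $Dh_\nu$ and $Dg$ obey the same recursion as the first-order variations caused by moving the input by $(Ds,Dy)$ and adding $r_\nu$ to each $h_\nu$. Hence
$$0=Dg=\partial_sg\,Ds+\partial_yg\,Dy+\sum_\nu\lambda_\nu r_\nu ,$$
where $\partial_sg$ and $\partial_yg$ are the partial derivatives of the network in its inputs. Differentiating $g=0$ along the curve gives $\partial_sg=-y'\partial_yg$. Therefore
$$\partial_yg\,(Dy-y'Ds)=-\sum_\nu\lambda_\nu r_\nu .\tag{6}$$

**Case 1: tanh, logistic or softplus.** Let $k=2$ for tanh and $k=1$ otherwise. On each half-line $\pm u\ge0$, the function $\sigma$ is the sum of an affine function and a tail $\tau_\pm$, with
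$$\tau_\pm=O(e^{-k|u|}),\qquad\frac{d\tau_\pm}{du}=\mp k\tau_\pm+O(e^{-2k|u|}),\qquad e^{-k|u|}=O(\sigma'(u)).\tag{7}$$
The affine parts are $1$ and $-1$ for tanh, $1$ and $0$ for the logistic function, and $u$ and $0$ for softplus.

Each $u_\nu$ has a sign in $\mathcal F$, so $-k|u_\nu|\in V$. Let $\mathcal E$ consist of these elements, and take $D$ from Lemma 7. Fix $\nu$, and put $E=-k|u_\nu|$ and $\tau=\tau_\pm(u_\nu)\in V$, using the sign of $u_\nu$. The affine part of $\sigma$ contributes nothing to $r_\nu$. So (7) gives
$$r_\nu\preceq|D\tau-\tau DE|+e^{2E}|DE| .$$
The first term is $\preceq e^E$ by Lemma 7(b). So is the second, because $e^EDE\preceq e^EE'=(e^E)'\preceq1$. Thus $r_\nu\preceq\sigma'(u_\nu)$, and $\lambda_\nu r_\nu\preceq\partial_{b_\nu}g$. Now (6) and Lemma 7(c) give $\partial_yg\preceq\|\nabla_bg\|$, contradicting (5).

**Case 2: other activations.** Take $D\varphi=\varphi''$. Then (6) becomes
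$$y''\,\partial_yg=-\sum_\nu\lambda_\nu\sigma''(u_\nu)(u_\nu')^2 .\tag{8}$$
Put $R=e+\|\rho(t)\|\in\mathcal K$. Since $\sigma'$ is bounded, $\lambda_\nu\preceq R^M$ for some integer $M$. We bound one term of (8), writing $u=u_\nu$.

Suppose $\log R\prec u$. Lemma 5(a), applied to $e^{-\beta|u|/4}$, gives $e^{-\beta|u|/4}u'\preceq1$. So the term is $\preceq R^Me^{-\beta|u|/2}\prec1$.

Suppose instead that $u\preceq\log R$. Then $u'\preceq\log R$. Put $v=\sigma'(u)$, so that the term equals $\lambda_\nu v'u'$. If $|v|\ge R^{-m}$ for some integer $m$, then $\log|v|\preceq\log R$. Hence $v'/v\preceq\log R$, and the term is $\preceq\Lambda\,\partial_{b_\nu}g$. If there is no such $m$, then $R^{M+1}v\prec1$. Hence $R^{M+1}v'\prec1$, and the term is $\prec1$.

By (5), every term of (8) is $\prec\partial_yg$. This contradicts $1\preceq y''$. ■

## Appendix C. $(L_0,L_1)$-smoothness, curved boundaries

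Assumptions 1 and 2 hold throughout this appendix. The constants $c,C>0$ depend only on the architecture, the activation and the distribution, and may change from line to line.

Put $g_j=f_1-f_j$ for $j\ge2$, and $g_*=\min_jg_j$. For $w>0$, the *window* over $(s,z)$ is the set of points $(s,y,z)$ with $|y-\gamma(s,z)|<w$. When $d=2$, the variable $z$ is omitted.

**Lemma 8** *There are an interval $I$, a cube $Z\subset\mathbb R^{d-2}$ and constants $\delta,B,C>0$ with the following property. Let $0<w\le\delta$ and $B\operatorname{err}(\rho)\le w$. Then the windows over $I\times Z$ lie in $Q$. Moreover, for at least half of the triples $(s,z,\alpha)\in I\times Z\times(0,\frac12)$, measured by volume, there are an index $j$ and a point in the window over $(s,z)$ at which*
$$g_*=g_j=\alpha,\qquad1\le|\partial_yg_j|\le C\Lambda(\rho)\|\nabla_bg_j\|.\tag{9}$$

**Proof** Choose $I\subset[-a,a]$ and $\kappa>0$ so that $|\gamma(s,0)|\le a/2$ and $|\partial_s^2\gamma(s,0)|\ge2\kappa$ on $I$. Regard $g_j-\alpha$ as a network with inputs $(s,y)$, counting $z$ and $\alpha$ among its parameters $\omega$. As these are bounded, $\Lambda$ changes by at most a constant factor.

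Consider its $C$-rigid points with $s\in I$ and $|y-\gamma(s,0)|\le2\delta$, where $\delta\le a/4$. Proposition 4 controls those with $|y''|\ge\kappa$. By (O1), the set where $g_j=\alpha$, $\partial_yg_j\ne0$ and $|y''|<\kappa$ consists of boundedly many points and graphs. On each graph, $y(s)-\gamma(s,0)$ has second derivative of absolute value at least $\kappa$ over $I$. It therefore lies in $[-2\delta,2\delta]$ only on a set of measure $O(\sqrt{\delta/\kappa})$.

So we can fix $C$ large and $\delta\le\min(a/4,1/(32q))$ small such that, for all $\rho,z,\alpha,j$, these rigid points project to measure at most $|I|/(8q)$. Then choose $Z\subset[-a,a]^{d-2}$ so that $|\gamma(s,z)-\gamma(s,0)|\le\delta$ on $I\times Z$. All windows lie in $Q$. Set $B=8/(\mu_0|I||Z|)$.

We discard three sets of triples.

1. Triples for which the window contains a $C$-rigid point of some $g_j-\alpha$. By our choices, they form a fraction at most $1/8$.
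2. Triples for which some $g_j$ equals $\alpha$ at a point of the window with $|\partial_yg_j|<1$. For fixed $(s,z)$, such values $\alpha$ have measure at most $2wq\le1/16$. So the fraction is at most $1/8$.
3. Triples for which $g_*\le\frac12$ on the whole upper half of the window, or $g_*\ge0$ on the whole lower half. Such a half-window consists of margin errors. The corresponding pairs $(s,z)$ therefore have measure at most $\operatorname{err}(\rho)/(\mu_0w)$, a fraction at most $1/8$.

For each remaining triple, the intermediate value theorem gives a point of the window with $g_*=\alpha$. This point satisfies (9), after enlarging $C$ to account for the change in $\Lambda$. ■

We can now show that no choice of parameters is robust to noise in the biases.

**Theorem 9** *Let $0<r\le1$, and let $v$ add independent uniform $[-r,r]$ noise to each hidden bias. For every $\rho$,*
$$\mathbb E\operatorname{err}(\rho+v)\ge cr/\Lambda(\rho).$$

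**Proof** Let $w=c_1r/\Lambda(\rho)$, with $c_1\le\delta$ to be chosen. Suppose that $\mathbb E\operatorname{err}(\rho+v)\le w/(2B)$. By Markov's inequality, Lemma 8 applies to $\rho+v$ with probability at least $1/2$. Draw $(s,z,\alpha)$ uniformly and independently of $v$, and put
$$S=\sum_{j=2}^q\ \sum_{\nu=1}^N\ \sum_y\frac{|\partial_{b_\nu}g_j|}{|\partial_yg_j|}.$$
Here the parameter is $\rho+v$, and the inner sum is over the points of the window with $g_j=\alpha$ and $\partial_yg_j\ne0$. Since $\Lambda(\rho+v)\le C\Lambda(\rho)$, (9) gives $\mathbb ES\ge c_2/\Lambda(\rho)$, where $c_2>0$ does not depend on $c_1$.

For an upper bound, fix $j$, $\nu$ and all the random variables except $v_\nu$. By (O1), the pairs $(v_\nu,y)$ occurring in the sum form at most $M$ points and graphs of monotone functions $y(v_\nu)$, where $M$ depends only on the network. On such a graph the summand equals $|dy/dv_\nu|$, and its integral is at most the window length $2w$. Averaging over $v_\nu\in[-r,r]$ and summing gives
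$$\mathbb ES\le qNMw/r=qNMc_1/\Lambda(\rho).$$
For small $c_1$ this is a contradiction. Hence $\mathbb E\operatorname{err}(\rho+v)>w/(2B)$. ■

The next lemma uses a standard penalization argument, in the style of Ekeland's variational principle.

**Lemma 10** *Let $F:\mathbb R^p\to[0,\infty)$ be $C^2$, and let $\varepsilon,R>0$. Suppose $F(\rho)\le\varepsilon$, $F(\tilde\rho)\ge10\varepsilon$ and $\|\tilde\rho-\rho\|\le R$. Then some point within distance $R$ of $\rho$ satisfies*
$$F\le9\varepsilon,\qquad\|\nabla F\|\le4\varepsilon/R,\qquad\|\mathbf HF\|\ge\varepsilon/R^2 .$$

**Proof** Let $\rho_1$ minimize $F+\varepsilon R^{-2}\|\cdot-\rho\|^2$. Then $F(\rho_1)\le\varepsilon$, $\|\rho_1-\rho\|\le R$ and $\|\nabla F(\rho_1)\|\le2\varepsilon/R$.

The segment from $\rho_1$ to $\tilde\rho$ has length at most $2R$, and $F$ rises by at least $9\varepsilon$ along it. So it has a first point $\rho_2$ with $\|\nabla F\|=4\varepsilon/R$. On $[\rho_1,\rho_2]$ we have $\|\nabla F\|\le4\varepsilon/R$, and hence $F\le9\varepsilon$. The gradient changes by at least $2\varepsilon/R$ along this segment, so $\|\mathbf HF\|\ge\varepsilon/R^2$ somewhere on it. ■

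**Theorem 11** *For either loss, suppose $0<\varepsilon\le c/\Lambda(\rho)$ and $L(\rho)\le\varepsilon$. Then there is a $\rho'$ with*
$$\|\rho'-\rho\|\le C\Lambda(\rho)\varepsilon,\qquad L(\rho')\le9\varepsilon,\qquad\|\nabla L(\rho')\|\le1,\qquad\|\mathbf HL(\rho')\|\ge\frac c{\Lambda(\rho)^2\varepsilon}.$$

**Proof** Apply Theorem 9 with $r=C_1\Lambda(\rho)\varepsilon$, where $C_1\ge4$ is a large constant. For small $c$ we have $r\le1$. We obtain a $v$ with $\|v\|\le\sqrt Nr$ and $\operatorname{err}(\rho+v)\ge80\varepsilon$. By (1), $L(\rho+v)\ge10\varepsilon$. Now apply Lemma 10 with $R=\sqrt Nr$. ■

**Theorem 12** *For either loss, if $0<\varepsilon\le c$ and $L(\rho)\le\varepsilon$, then $\|\mathbf G(\rho)\|\ge c/(\Lambda(\rho)^2\varepsilon)$.*

**Proof** Apply Lemma 8 with $w=8B\varepsilon$. Let $T_j$ be the set of points in the windows over $I\times Z$ that satisfy (9) with index $j$ and some $\alpha\in(0,\frac12)$.

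For fixed $(s,z)$, the values taken by $g_j$ on the corresponding slice of $T_j$ have measure at most the integral of $|\partial_yg_j|$ over that slice. Integrating in $(s,z)$ and using (9), we get
$$\sum_j\int_{T_j}\|\nabla_bg_j\|\,dx\ge c/\Lambda(\rho).$$
Each $T_j$ has volume at most $C\varepsilon$. By the Cauchy-Schwarz inequality,
$$\sum_j\int_{T_j}\|\nabla_bg_j\|^2dx\ge\frac c{\Lambda(\rho)^2\varepsilon}.$$

The trace of $\mathbf G$ is the expectation of $2\sum_i\|\nabla_\rho f_i\|^2$ for $L2$ loss, and of $\sum_{i<i'}p_ip_{i'}\|\nabla_\rho f_i-\nabla_\rho f_{i'}\|^2$ for cross-entropy. On $T_j$ we have $p_1\ge1/q$ and $p_j\ge e^{-1/2}/q$. So both integrands are at least $c\|\nabla_bg_j\|^2$ on $T_j$. The result follows from the lower bound $\mu_0$ on the density and from $\|\mathbf G\|\ge\operatorname{tr}\mathbf G/p$. ■

**Theorem 13** *Let $n\ge2$. With probability at least $1-1/n$, Theorem 11 holds with $L_n$ in place of $L$, simultaneously for all $\rho$ and all $\varepsilon\ge(\log n)/n$.*

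**Proof** The margin error events form a definable family, so by (O3) they have finite VC dimension. The relative deviation inequality of Vapnik and Chervonenkis [2, Section 5] then gives, with probability at least $1-1/n$,
$$\operatorname{err}(\rho)\le2\operatorname{err}_n(\rho)+C_2(\log n)/n\qquad\text{for all }\rho .$$
On this event, (1) gives $\operatorname{err}\le16L_n+C_2\varepsilon$. In the proof of Theorem 11, enlarge $C_1$ so that $\operatorname{err}(\rho+v)\ge(160+C_2)\varepsilon$. Then $L_n(\rho+v)\ge10\varepsilon$, and Lemma 10 applies to $L_n$. ■

The statement in the introduction is the case $\Lambda=1$ and $\varepsilon=(\log n)/n$.

## Appendix D. Polyhedral classes and optimality

**Theorem 14** *Let $X$ take values in $[0,1]^d$, $d\ge2$, with density bounded above and below by positive constants. Let $Y$ be a measurable function of $X$. For either loss, the following are equivalent.*

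1. *There are a tanh network, constants $L_0,L_1\geq 0$ and $r>0$, and parameters $\rho_k$ with $L(\rho_k)\to0$, such that $L$ is $(L_0,L_1)$-smooth within distance $r$ of every $\rho_k$.*
2. *Finitely many hyperplanes cut the cube into regions on each of which $Y$ is almost everywhere constant.*
3. *There are a fully connected tanh network with two hidden layers and a continuous path $\rho(t)$ with $L(\rho(t))\to0$, such that $\mathbf HL$ is bounded within distance $1$ of the path.*

**Proof** Clearly 3 implies 1.

*1 implies 2.* Pass to a subsequence with $\sum_kL(\rho_k)<\infty$. By (1) and the Borel-Cantelli lemma, almost every $x$ is classified correctly, with margin greater than $\frac12$, for all large $k$. Apply (O4), with a nonprincipal ultrafilter, to the sets on which $\rho_k$ predicts class $j$ with this margin. It follows that each class agrees almost everywhere with a definable set.

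Take a cell decomposition of the open cube compatible with these sets. Let $\Sigma$ be the set of points of the open cube near which $Y$ is not almost everywhere constant. These are the points in the closures of two open cells with different labels. So $\Sigma$ is definable, relatively closed, and of dimension at most $d-1$.

Let $\Sigma_0$ be the set of points near which $\Sigma$ is a $C^2$ hypersurface. By cell decomposition, $\Sigma_0$ has finitely many components, and $\Sigma\setminus\Sigma_0$ has dimension at most $d-2$. Near a point of $\Sigma_0$, the two sides carry different constant labels.

If the second fundamental form is nonzero at some point of $\Sigma_0$, then Assumption 2 holds after renumbering the classes. For large $k$, Theorem 11 gives a point within distance $r$ of $\rho_k$ with $\|\nabla L\|\le1$ and $\|\mathbf HL\|>L_0+L_1$. This contradicts 1.

Hence each component of $\Sigma_0$ lies in a hyperplane. Each open region cut out by these hyperplanes is convex and meets $\Sigma$ in a relatively closed definable set of dimension at most $d-2$. Removing such a set leaves the region connected. So $Y$ is almost everywhere constant on the region.

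*2 implies 3.* Let $l_1,\dots,l_m$ be nonconstant affine functions defining the hyperplanes, and index the regions by their sign vectors $\pi\in\{\pm1\}^m$. Define $\rho(t)$ by
$$h_i=\tanh\big(e^tl_i(x)\big),\qquad h_\pi=\tanh\Big(t\Big(\sum_i\pi_ih_i-m+1\Big)\Big),\qquad f_j=T\sum_{\pi\text{ labeled }j}\frac{1+h_\pi}2,$$
where $T=1$ for $L2$ loss and $T=t$ for cross-entropy.

Consider any parameter within distance $1$ of $\rho(t)$. The first-layer weights never appear as factors in derivatives with respect to parameters. So the loss of each example and its Hessian are bounded by a polynomial in $t$. The inputs with $\min_i|l_i(x)|\le e^{-t/2}$ have probability $O(e^{-t/2})$. They therefore contribute $o(1)$ to both $L$ and $\mathbf HL$.

At every other input, for large $t$, all hidden preactivations have absolute value at least $t/2$. Moreover $h_\pi>0$ exactly when $x$ lies in region $\pi$. All values of $\sigma'$ and $\sigma''$ are $O(e^{-t})$, so every Hessian entry involving a hidden-layer parameter is $o(1)$. The output-layer block is bounded, because the $h_\pi$ and $\nabla_f^2\ell$ are bounded.

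Finally, at $\rho(t)$ and at these inputs, $f_j=T\mathbf 1_{j=Y}+O(Te^{-t})$. So $L(\rho(t))\to0$. Starting the path at a large value of $t$ gives 3. ■

We finish with two examples. In both, $X$ is uniform on $[0,1]^2$, with $Y=1$ where a function $g^\circ$ is positive and $Y=2$ elsewhere. The function $g^\circ$ has nonzero gradient and definite Hessian at an interior zero, so Assumption 2 holds.

**Proposition 15** *Let $g^\circ=\tanh x_1+\tanh x_2-1$. For either loss there are a tanh network, a ray $\rho(t)$ and $r>0$ such that, for large $t$, we have $L(\rho(t))\le C/t$, and $\|\mathbf HL\|,\|\mathbf G\|\le Ct$ within distance $r$ of $\rho(t)$. Thus the order $1/\varepsilon$ in Theorems 11 and 12 cannot be improved.*

**Proof** For cross-entropy take $f=(tg^\circ,0)$, with one hidden layer. For $L2$ loss take $f=\frac12(1+\tanh(tg^\circ),\,1-\tanh(tg^\circ))$, with two hidden layers.

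For small $r$, a perturbation of size $r$ replaces $tg^\circ$ by $t\tilde g$, where $\partial_{x_1}\tilde g\ge c$ on the square. Hence $\int e^{-t|\tilde g|}dx\le C/t$. The first and second parameter derivatives of $t\tilde g$ are $O(t)$. By the chain rule, the Hessian and Gauss-Newton matrix of one example are $O(t+t^2e^{-t|\tilde g|})$. The loss of one example at $\rho(t)$ is $O(e^{-t|g^\circ|})$. Integrating gives the claims. ■

**Proposition 16** *Let $g^\circ=\frac1{1+x_1}+\frac1{1+x_2}-\frac32$. For cross-entropy loss, an arctan network with two hidden neurons has a path with $L\to0$, within distance $1$ of which $\mathbf HL$ is bounded. Thus the decay condition in Assumption 1 cannot be dropped.*

**Proof** Take
$$h_i=\arctan\big(t(1+x_i)\big),\qquad f_1=t^2\sum_{i=1}^2\Big(\frac\pi2-h_i\Big)-\frac{3t}2,\qquad f_2=0 .$$
Then $f_1=tg^\circ+O(1/t)$, so $L\to0$ by dominated convergence.

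For large $t$ and parameters within distance $1$, both preactivations are at least $t/2$. So $\sigma'=O(t^{-2})$ and $\sigma''=O(t^{-3})$, while the output weights are $O(t^2)$. All first and second parameter derivatives of $f$ are therefore bounded. The first two derivatives of cross-entropy in $f$ are bounded as well, so $\mathbf HL$ is bounded. ■
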